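# Fidelity estimation beyond stabilizer states: the optimal trade-off between copies and entangling gates

Claude

*Autonomous unpublished manuscript*

## Abstract

The fidelity with a stabilizer state can be estimated from a number of Pauli measurements that does not grow with the number of qubits $n$. Seshadri *et al.* conjectured that their algorithm for this task extends, with polynomial overhead, to superpositions of polynomially many stabilizer states. We show that with local measurements it fails already for two terms, and we determine what entangling gates can recover. Suppose that each copy is read out by a circuit with at most $g\le n$ two-qubit gates and no feed-forward. For errors $e^{-n}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a constant, the worst-case number of copies is

$$\exp\Theta\Big(\min\Big\{\sqrt{n\ln(1/\varepsilon)},\ \frac ng\ln(1/\varepsilon)\Big\}\Big).$$

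This holds both for superpositions of two stabilizer states and for phase states. The lower bound comes from an explicit target, for which local bases achieve any fixed error above $1/4$ with constantly many copies, while any fixed error below $1/4$ needs $2^{\Theta(\sqrt n)}$. We also show that arbitrary separable measurements of single copies, which include all adaptive local ones, cannot handle all two-term superpositions with $\mathrm{poly}(n,1/\varepsilon)$ copies.

## I. Introduction

An experiment that aims at a pure state $\rho$ and produces a state $\sigma$ is usually judged by the fidelity $\mathrm{Tr}(\rho\sigma)$. The measurements used for this purpose should be simpler than the preparation under test. Ideally they act on one qubit at a time, and failing that they should use few entangling gates.

For stabilizer targets, $O(1/\varepsilon^2)$ Pauli measurements give the fidelity to within $\varepsilon$ at any system size [1, 2]. Seshadri, Ringbauer, Spainhour, Monz and Becker [3] placed this fact in a general framework. Building on Juditsky and Nemirovski [4], they construct a nearly minimax optimal estimator for any prescribed measurements, and they make the construction efficient for stabilizer states. They conjecture that their stabilizer algorithm extends to linear combinations of polynomially many stabilizer states with polynomial overhead [3, Sec. III E]. This is a natural hope, since such states have efficient classical descriptions [5].

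A related question concerns phase states, whose amplitudes all have the same modulus. These include hypergraph states and all other states obtained from $|+\rangle^{\otimes n}$ by diagonal gates. Park *et al.* [6] estimate the fidelity with any phase state from $O(1/\varepsilon^2)$ copies using $n$ CNOT gates per copy. They ask whether that many gates are needed.

Neither question is decided by the poor performance of a particular estimator. One may tailor the bases to the target, keep every outcome bit, and accept a small bias. A negative answer has to cover all these options.

We show that both questions are governed by one law, stated in Theorem II.1. For single-copy readout without feed-forward, at a small constant error, it has three consequences for each of the two families (two-term stabilizer superpositions and phase states).

- Without entangling gates, the worst-case cost is $2^{\Theta(\sqrt n)}$ copies, and Pauli bases attain it.
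- Polynomially many copies suffice exactly when $\Omega(n/\log n)$ two-qubit gates are available per copy.
- Constantly many copies suffice exactly when $\Omega(n)$ two-qubit gates are available per copy.

The last statement answers the question of Ref. [6] up to a constant factor. The conjecture of Ref. [3] does not name a class of measurements. We refute it whenever the measurements remain local, as they are in the algorithm it refers to. The obstruction is the number of copies, so unlimited classical computation does not remove it.

Section II states the results and explains the constructions. Section III compares them with earlier work. The proofs are in Appendices A–D.

## II. Minimax risk beyond stabilizer states

### A. Setting and the best sample complexity

A protocol receives $R$ independent copies of an arbitrary $n$-qubit state $\sigma$ and measures them one at a time. Each measurement is a POVM with finitely many outcomes. It may be chosen at random, and it may depend on the target and on the outcomes from earlier copies.

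We fix a confidence level $1-\delta$ with $\delta\in(0,1/4)$. A protocol has *risk* $\varepsilon$ if, for every $\sigma$, its output is within $\varepsilon$ of $\mathrm{Tr}(\rho\sigma)$ with probability at least $1-\delta$. The *sample complexity* is the least $R$ for which such a protocol exists. Table I lists the classes of measurements that we consider.

| Class | Measurement of one copy |
|---|---|
| $\mathcal C_g$ | Add ancillas in the zero state, apply any single-qubit unitaries and at most $g$ two-qubit unitaries, and measure in the computational basis. The class $\mathcal C_0$ consists of all local bases. |
| $\mathcal P$ | Measure the qubits in Pauli bases, with the order and the bases chosen by feed-forward. |
| $\mathcal L$ | Apply a tensor product of arbitrary single-qubit POVMs. |
| $\mathcal S$ | Apply a POVM whose elements are sums of tensor products of positive single-qubit operators. This includes all local operations with classical communication. |

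*Table I. Classes of measurements. Feed-forward means adaptivity within one copy.*

**Theorem II.1.** *Let $R_g(n,\varepsilon)$ be the largest sample complexity, with measurements in $\mathcal C_g$, among $n$-qubit targets that are superpositions of two stabilizer states. There is a constant $\varepsilon_0>0$ such that for $e^{-n}\le\varepsilon\le\varepsilon_0$ and $0\le g\le n$,*

$$\ln R_g(n,\varepsilon)=\Theta\Big(\min\Big\{\sqrt{n\ln(1/\varepsilon)},\ \frac ng\ln(1/\varepsilon)\Big\}\Big). \tag{1}$$

*The same holds for the largest sample complexity among $n$-qubit phase states. Here $n/0=\infty$, and the implied constants depend only on $\delta$.*

*Proof.* See Appendix B. ∎

At constant error, the first $\sqrt n$ gates therefore change the exponent by at most a constant factor. Beyond that point, the product of $g$ and $\ln R_g$ is of order $n$.

### B. Randomized measurement scheme

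The upper bound holds for a larger class of targets. Let

$$|\psi\rangle=\sum_{j=1}^r c_j|\phi_j\rangle,\qquad \xi=\Big(\sum_j|c_j|\Big)^2, \tag{2}$$

where the $\phi_j$ are all stabilizer states or all phase states. In the first case, the least possible $\xi$ is the stabilizer extent [5].

Any two stabilizer states are phase states in some common Pauli basis (Lemma A.1). So in either case each cross term has the form

$$|\phi_j\rangle\langle\phi_k|=D_j\,(|+\rangle\langle+|)^{\otimes n}D_k^\dagger, \tag{3}$$

with unitaries $D_j,D_k$ that are diagonal in a Pauli basis depending on $(j,k)$.

For a set $x$ of qubits, let $X^x$ flip the qubits in $x$. The operator $D_jX^xD_k^\dagger$ is cheap to measure when $x$ is small, but the projector in Eq. (3) is an average of $X^x$ over all sets. We therefore reconstruct it from operators that involve mostly small sets. Put

$$A(w)=|+\rangle\langle+|+w|-\rangle\langle-|=aI+bX,\qquad a=\tfrac{1+w}2,\quad b=\tfrac{1-w}2 .$$

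For $\alpha\in(0,1/2]$ and $\Lambda>0$, Appendix A gives an explicit function $H$, with $|H|\le e^{\Lambda/\alpha}$, such that

$$\Big\|\int_{-\pi\alpha}^{\pi\alpha}H(e^{i\theta})\,A(w_\theta)^{\otimes n}\frac{d\theta}{2\pi}-(|+\rangle\langle+|)^{\otimes n}\Big\|\le e^{-\Lambda} \tag{4}$$

in operator norm. This holds for each of the following two choices of $w_\theta$. The parameter $q$ is used in Box II.1.

- *Pauli version:* $w_\theta=e^{i\theta}$ and $q=2|b|/(|a|+2|b|)$.
- *CNOT version:* $w_\theta=(1-\zeta)/(1+\zeta)$ and $q=b$, where $\zeta=[\sin^2\frac{\pi\alpha}2-\cos^2\frac{\pi\alpha}2\tan^2\frac\theta2]^{1/2}$.

> **Box II.1: One shot of the measurement scheme**
>
> 1. Draw $(j,k)$ with probability $|c_jc_k|/\xi$, and rotate to the Pauli basis of Eq. (3).
> 2. Draw $\theta$ uniformly from $(-\pi\alpha,\pi\alpha)$. Put each qubit into the set $x$ independently with probability $q$.
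> 3. In the CNOT version, output $0$ and stop if $|x|>g$. Otherwise, in that version, apply CNOTs from one qubit of $x$ to the other qubits of $x$. This turns a nontrivial $X^x$ into a single flip.
> 4. Measure each flipped qubit in $X$ or $Y$ at random, and all others in $Z$. Form the unbiased estimate $\widehat U$ of $\mathrm{Tr}(\sigma D_jX^xD_k^\dagger)$ given in Eq. (A1).
> 5. Output the real part of
> $$\xi\,\frac{c_j\bar c_k}{|c_jc_k|}\;\alpha H(e^{i\theta})\;\frac{a^{n-|x|}b^{|x|}}{(1-q)^{n-|x|}q^{|x|}}\;\widehat U .$$

**Theorem II.2.** *Let $\psi$ be as in Eq. (2), let $\varepsilon\in(0,1)$, and put $\Lambda=\ln(4\xi/\varepsilon)$. For a suitable $\alpha$, the mean of $\lceil 8B^2\ln(2/\delta)/\varepsilon^2\rceil$ shots has risk $\varepsilon$, where*

*(a) $B=\xi\exp(5\sqrt{n\Lambda}+2\Lambda)$, using only Pauli bases;*

*(b) $B=2\xi\exp(6n\Lambda/g)$, using at most $g$ CNOTs per shot, provided $4\sqrt{n\Lambda}\le g\le n$.*

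*All settings are chosen before any data are taken, and no ancilla is used.*

*Proof.* See Appendix A. ∎

Each shot takes $\mathrm{poly}(n,r)$ arithmetic operations and evaluations of elementary functions, together with two amplitudes of the $\phi_j$. For stabilizer states these amplitudes are computable in polynomial time [5]. In particular, for any target of polynomial stabilizer extent, $2^{O(\sqrt{n\log n})}$ Pauli measurements give inverse polynomial error.

### C. Toy problem: two product states

To see where a lower bound can come from, take the target $(|0\rangle|0\rangle^{\otimes m}+|1\rangle|+\rangle^{\otimes m})/\sqrt2$. Apply a $Y$ error to each of the last $m$ qubits with probability $p$. The coherence between the two branches becomes $K(p)^{\otimes m}$, where

$$K(p)=(1-p)|0\rangle\langle+|+p\,Y|0\rangle\langle+|Y=\frac{I+iY+(1-2p)(X+Z)}{2\sqrt2}. \tag{5}$$

Its contribution to the fidelity is proportional to $(1-p)^m$, which varies on the scale $p\sim1/m$.

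For a POVM $M=\{E_y\}$, write $\|A\|_M=\sum_y|\mathrm{Tr}(E_yA)|$. A $Y$ measurement has $\|K(p)\|_M=1$ for every $p$, because it does not see the error. An $X$ or $Z$ measurement sees the error but loses coherence, giving $(|1-p|+|p|)/\sqrt2$. So $\|K(p)\|_M\le1$ for all three bases and all *complex* $p$ with $|p|\le1/5$.

The measured signal is thus a bounded analytic function on a disc whose size does not depend on $m$. On a smaller disc it agrees, to accuracy $1/R$, with a polynomial of degree $O(\ln R)$. But a polynomial needs degree of order $\sqrt m$ to follow $(1-p)^m$. This is the mechanism behind the bound $\ln R\gtrsim\sqrt m$.

For this toy target the argument is limited to Pauli bases. In the eigenbasis of $X+Z$, one has $\|K(p)\|_M=1-2p>1$ for negative $p$. To cover every basis, we encode each qubit in a small code.

### D. Superpositions of two stabilizer states

Let $|G_\ell^\pm\rangle=(|0^\ell\rangle\pm|1^\ell\rangle)/\sqrt2$ with $\ell\ge2$. On a *block* of $2\ell$ qubits, define a logical qubit by

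$$|\bar0\rangle=|G_\ell^+\rangle|G_\ell^+\rangle,\qquad |\bar1\rangle=|G_\ell^-\rangle|G_\ell^-\rangle .$$

Then $|\bar+\rangle=|G^+_{2\ell}\rangle$. With $m=\lfloor(n-1)/2\ell\rfloor$, our target is

$$|\Psi_\ell\rangle=\frac{|0\rangle|G_\ell^+\rangle^{\otimes2m}+|1\rangle|G_{2\ell}^+\rangle^{\otimes m}}{\sqrt2}, \tag{6}$$

padded to $n$ qubits with copies of $|+\rangle$. For $\ell=2$, one branch consists of Bell pairs and the other of four-qubit GHZ states. By Lemma A.1, single-qubit Clifford gates turn $\Psi_\ell$ into a phase state.

**Theorem II.3.** *For every $\varepsilon<1/4$ there is $c>0$ such that, for all large $n$, a protocol with risk $\varepsilon$ for the target $\Psi_\ell$ must satisfy*

*(a) $\ln(8R)\ge c\min\{\sqrt n,\,n/g\}$, for measurements in $\mathcal C_g$ and $\ell=2$;*

*(b) $\ln(8R)\ge c\sqrt n$, for measurements in $\mathcal P$ and $\ell=2$;*

*(c) $\ln(8R)\ge c\sqrt n/\ln n$, for measurements in $\mathcal L$ and $\ell=\lceil\log_2n\rceil$.*

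*Proof.* See Appendices B and C. ∎

The threshold $1/4$ is exact.

**Proposition II.1.** *Let the target be $(|0\rangle|s\rangle+|1\rangle|t\rangle)/\sqrt2$, with stabilizer states $s$ and $t$. For any $\eta>0$, risk $1/4+\eta$ is achieved by $O(\ln(2/\delta)/\eta^2)$ measurements in Pauli bases.*

*Proof.* See the end of Appendix A. ∎

For $\Psi_2$ and local bases, the minimax risk therefore comes close to $1/4$ after constantly many shots. It then stays at $1/4-o(1)$ or above for as long as $R=2^{o(\sqrt n)}$.

### E. Separable measurements

Theorem II.3 does not cover feed-forward combined with non-Pauli bases. The next result covers this, and all other separable measurements, at smaller error.

**Theorem II.4.** *There is a constant $C$ such that, for all large $n$, there are $n$-qubit stabilizer states $s,t$ with the following properties. Let $\rho$ be the projector onto $(|0\rangle|s\rangle+|1\rangle|t\rangle)/\sqrt2$.*

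*(a) For every integer $1\le j\le n/2$, a protocol with measurements in $\mathcal S$ and risk below $4^{-j}/2$ needs*

$$R\ge e^{-C\sqrt{n\ln n}}\;2^j\binom nj^{1/2}.$$

*(b) If $\Theta=\omega_1\rho+\omega_2(I-\rho)$ and the POVM $\{\Theta,I-\Theta\}$ lies in $\mathcal S$, then $|\omega_1-\omega_2|\le(4/5)^{n/2-o(n)}$.*

*Proof.* See Appendix D. ∎

Taking $j=\lceil n^{2/3}\rceil$ and $\varepsilon=4^{-j}/3$ in (a) gives $R\ge(1/\varepsilon)^{\Omega(\ln n)}$. This excludes every bound of the form $\mathrm{poly}(n,1/\varepsilon)$.

Part (b) concerns the specific algorithm of Ref. [3]. That algorithm rests on an effective POVM of exactly this form, with $\omega_1-\omega_2>1/2$ for a stabilizer target. With two terms, the gap can be exponentially small for every separable implementation.

## III. Comparison with other methods

### A. Direct fidelity estimation and its extensions

Direct fidelity estimation [1, 2] uses one bit from each Pauli measurement. Its cost is governed by the Pauli spectrum of the target [7], and it is of order $2^n$ for random hypergraph states [6]. Acharya *et al.* [8] use all outcome bits and reach $o(2^{0.9675n})$ copies for every target at constant error. We are not aware of an earlier subexponential Pauli protocol for all phase states, or for all states of polynomial stabilizer extent.

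Park *et al.* [6] absorb the diagonal unitaries of Eq. (3) into classical post-processing and measure $X^x$ with a fan-out gate. Steps 3 and 4 of Box II.1 are a variant of their circuit. Our addition is Eq. (4), which shortens or removes the fan-out, together with the matching lower bound.

### B. Quantum state verification

Verification asks only whether the fidelity is near one or well below it [9]. Single-qubit measurements solve this problem efficiently for typical targets [10, 11], and with feed-forward they do so for all targets [12]. Gupta, He and O'Donnell [12] also prove an exponential lower bound without feed-forward. Their target is a random superposition of exponentially many product states, so it does not bear on the conjecture of Ref. [3].

The closest lower bound to ours is due to Cao and Bai [13]. For Haar-typical targets and product measurements, they show that separating two fixed fidelity thresholds takes a number of copies equal, up to constants, to an integer power of $n$. Their hard pairs of states, like ours, are built from signed weights dual to a polynomial extrapolation problem.

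At a fixed error below $1/4$, the state $\Psi_2$ is thus superpolynomially harder for local bases than a Haar-typical state. Yet it is easy to verify. The observable $O$ in the proof of Proposition II.1 has eigenvalue $3/4$ on the target and at most $1/4$ on its complement, so constantly many copies detect any constant infidelity.

### C. Classical shadows

Random global Clifford measurements estimate any pure-state fidelity from $O(1/\varepsilon^2)$ copies, with efficient post-processing for superpositions of polynomially many stabilizer states [14]. A reading of the conjecture that allows such circuits is not contradicted by our results. Theorem II.3 shows that no readout circuit with $o(n)$ two-qubit gates and no feed-forward can match their sample complexity, even if it is designed for the target.

### D. Origin of the techniques

Equation (4) is an instance of Carleman's formula [15]. Similar analytic continuation is used in population recovery [16, 17]. Lower bounds from measures dual to polynomial approximation go back to Ref. [18], and the degree $\sqrt m$ for approximating an $m$th power is due to Newman and Rivlin [19].

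Lemma A.1 is a stabilizer analogue of the common flat basis of Ref. [12]. Its greedy proof is standard in the theory of isotropic systems [20]. Appendix D uses the state inversion map [21] and an elementary moment bound for random stabilizer states, whose exact moments are given in Ref. [22]. The main new ingredient in the lower bounds is the inequality for complex error rates in Lemma B.2.

## IV. Concluding remarks and future research

Passing from one stabilizer state to a superposition of two raises the worst-case cost of fidelity estimation in local bases from $O(1)$ to $2^{\Theta(\sqrt n)}$, at any fixed error below $1/4$. Equation (1) describes, up to constants in the exponent, how entangling gates bring this cost back down.

Several questions remain. The main one concerns feed-forward in arbitrary bases at constant error. Theorem II.4 excludes $\mathrm{poly}(n,1/\varepsilon)$ copies in that model, but it leaves room for a bound such as $n^{O(\log(1/\varepsilon))}$. We also do not know whether the factor $\ln n$ in Theorem II.3(c) can be removed. Finally, Theorem II.2 depends on the weight $\xi$ of the decomposition, and it would be useful to have a comparable bound in terms of the number of terms alone.

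## Appendix A: Upper bounds

**Lemma A.1.** *For any two $n$-qubit stabilizer states, there is a Pauli basis in which all amplitudes of both states have modulus $2^{-n/2}$. It can be found in polynomial time.*

*Proof.* Let $S$ and $T$ be the stabilizer groups, taken modulo phases. We choose a nonidentity Pauli operator $P_i$ on each qubit $i$ so that $\langle P_1,\dots,P_i\rangle$ meets both groups trivially.

Given $P_1,\dots,P_{i-1}$, say that $S$ forbids a Pauli operator $Q$ on qubit $i$ if $PQ\in S$ for some $P\in\langle P_1,\dots,P_{i-1}\rangle$. Two different forbidden choices would give two anticommuting elements of $S$. So $S$ forbids at most one of $X,Y,Z$, and so does $T$. An allowed choice remains, and Gaussian elimination finds it.

In the end, every nontrivial product of the $P_i$ has zero expectation in both states. Both outcome distributions are therefore uniform. ∎

**Proof of Eq. (4).** For $|u|<1$ define

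$$\Omega(u)=\int_{-\pi\alpha}^{\pi\alpha}\frac{e^{i\theta}+u}{e^{i\theta}-u}\frac{d\theta}{2\pi},\qquad H(u)=\exp\big[\Lambda(\Omega(u)/\alpha-1)\big].$$

The real part of $\Omega$ is the Poisson integral of the indicator of the arc $|\theta|<\pi\alpha$, and $\Omega(0)=\alpha$. So $H$ is analytic, $H(0)=1$, and $|H|\le e^{\Lambda/\alpha}$. Off the closed arc, its boundary values have modulus $e^{-\Lambda}$. On the arc they are given by

$$\Omega(e^{i\theta})=1+\frac i\pi\ln\left|\frac{\sin((\theta+\pi\alpha)/2)}{\sin((\theta-\pi\alpha)/2)}\right|.$$

Let $w$ be any analytic map of the unit disc into itself with $w(0)=0$. By the mean value property of bounded analytic functions, the average of $Hw^N$ over the unit circle is $1$ for $N=0$, and $0$ for integers $N\ge1$. Restricting the integral to the arc changes it by at most $e^{-\Lambda}$.

All the operators $A(w)^{\otimes n}$ are diagonal in the $X$ basis. The eigenvalue is $w^N$ on a string with $N$ minus signs. Hence Eq. (4) holds with $w_\theta=w(e^{i\theta})$.

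The Pauli version takes $w(u)=u$. The CNOT version takes $w=(1-\zeta)/(1+\zeta)$, where

$$\zeta(u)=\Big[\sin^2\tfrac{\pi\alpha}2+\cos^2\tfrac{\pi\alpha}2\Big(\frac{1-u}{1+u}\Big)^2\Big]^{1/2}.$$

Since $(1-u)/(1+u)$ has positive real part, the expression in brackets avoids $(-\infty,0]$. Its principal square root is therefore analytic with positive real part. Thus $|w|<1$, and $w(0)=0$ because $\zeta(0)=1$. On the arc, $\zeta$ takes the real value stated in Sec. II B. There $0\le b=\zeta/(1+\zeta)\le\pi\alpha/2$ and $a=1-b$. ∎

**Proof of Theorem II.2.** Write $D_jX^xD_k^\dagger=\sum_zd(z)|z\oplus x\rangle\langle z|$, where $|d(z)|=1$.

For $i\notin x$, let $z_i$ be the outcome of a $Z$ measurement. For $i\in x$, draw the bit $z_i$ uniformly and measure $X$ or $Y$ with equal probability, obtaining $o_i=\pm1$. Set $\omega_i=o_i$ for $X$, and $\omega_i=-\mathrm i(-1)^{z_i}o_i$ for $Y$. Since $|z_i\oplus1\rangle\langle z_i|=(X-\mathrm i(-1)^{z_i}Y)/2$, the variable

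$$\widehat U=2^{|x|}\,d(z)\prod_{i\in x}\omega_i \tag{A1}$$

has mean $\mathrm{Tr}(\sigma D_jX^xD_k^\dagger)$ and modulus $2^{|x|}$.

The CNOTs of step 3 map diagonal unitaries to diagonal unitaries, and they map $X^x$ to at most one flip. In the CNOT version we apply Eq. (A1) to the conjugated operator, so $|\widehat U|\le2$.

Ignore for the moment the rule that discards $|x|>g$. By Eqs. (3) and (4), the mean output then differs from the fidelity by at most $\xi e^{-\Lambda}=\varepsilon/4$.

*(a)* The output has modulus at most

$$\xi e^{\Lambda/\alpha}(|a|+2|b|)^n\le\xi e^{\Lambda/\alpha+\pi\alpha n},$$

because $|a|\le1$ and $2|b|\le|\theta|$. Choosing $\alpha=\min\{1/2,\sqrt{\Lambda/n}\}$ makes this at most $B$.

*(b)* Choose $\alpha=g/6n$. The output has modulus at most $2\xi e^{\Lambda/\alpha}=B$. Moreover,

$$\Pr(|x|>g)\le e^{-g}\,\mathbb E e^{|x|}\le e^{(e-1)n\pi\alpha/2-g}\le e^{-g/2}.$$

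Discarding these shots adds a bias of at most $\xi e^{6n\Lambda/g-g/2}$. Since $g^2\ge16n\Lambda$ and $g\le n$, this is at most $\xi e^{-2n\Lambda/g}\le\varepsilon/4$.

In both cases the bias is at most $\varepsilon/2$, and the outputs lie in $[-B,B]$. Hoeffding's inequality bounds the probability of a further deviation of $\varepsilon/2$ by $2e^{-R\varepsilon^2/8B^2}\le\delta$. ∎

**Proof of Proposition II.1.** Let $|\psi^\pm\rangle=(|0\rangle|s\rangle\pm|1\rangle|t\rangle)/\sqrt2$, and let $\Pi$ project onto their span. This projector is a sum of two stabilizer projectors, each of which is an average of signed Pauli operators.

By Lemma A.1, some unitary $G$ that is diagonal in a Pauli basis satisfies $G|t\rangle=|s\rangle$. The Hermitian unitary

$$W=|0\rangle\langle1|\otimes G+|1\rangle\langle0|\otimes G^\dagger=X\otimes\mathrm{Re}\,G-Y\otimes\mathrm{Im}\,G$$

can be measured with two Pauli settings, and $W|\psi^\pm\rangle=\pm|\psi^\pm\rangle$.

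So $O=\Pi/2+W/4$ has a single-shot unbiased estimator bounded by an absolute constant. Its eigenvalue is $3/4$ on $\psi^+$, and its other eigenvalues are $\pm1/4$. Hence $\|O-\rho\|=1/4$, and Hoeffding's inequality finishes the proof. ∎

## Appendix B: Lower bounds on the sample complexity

We use the standard two-point argument. Suppose that the fidelities of $\sigma_+$ and $\sigma_-$ differ by more than $2\varepsilon$. Suppose also that every allowed POVM gives outcome distributions within total variation distance $\eta$. Coupling the two experiments copy by copy shows that the full records are within distance $R\eta$. A protocol with risk $\varepsilon$ separates them, so

$$R\eta\ge1-2\delta>1/2. \tag{B1}$$

From now on, $K(p)$ denotes the operator (5) on the logical qubit of a block. Let $J$ be $|0\rangle\langle1|$ on the first qubit, tensored with the state of the padding qubits.

**Lemma B.1.** *Let $0<p_0\le1$ and $\Gamma\ge1$. Suppose that $\|J\otimes K(p)^{\otimes m}\|_M\le\Gamma$ for every allowed POVM $M$ and all complex $|p|\le p_0$. Suppose that a protocol for $\Psi_\ell$ has risk $\varepsilon$ with $R$ copies. Put*

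$$\mu=mp_0/2,\qquad k=\lceil\log_2(4\Gamma R)\rceil .$$

*(i) If $\varepsilon<1/4$, then $k\ge\kappa_\varepsilon\sqrt\mu$, where $\kappa_\varepsilon>0$ depends only on $\varepsilon$.*

*(ii) If $\varepsilon\le36^{-2}$, then $k\ge\min\{\mu/8,\sqrt{\mu\ln(1/\varepsilon)/20}\}$.*

*Proof.* Let $\Delta$ be the uniform distance on $[0,p_0/2]$ from $(1-p)^m$ to the real polynomials of degree less than $k$. We first show that $\Delta\le2\varepsilon$.

We may assume $\Delta>0$. By the Hahn–Banach and Riesz theorems, there is a real signed measure $\varphi$ on $[0,p_0/2]$ with the following properties: $|\varphi|$ is a probability measure, $\varphi$ annihilates these polynomials, and $\int(1-p)^md\varphi=\Delta$.

Let $\Psi^\pm$ be the projector onto the state (6) with relative sign $\pm$ between the branches. Let $\mathcal N_p$ apply a logical $Y$ to each block independently with probability $p$. Write $d\varphi=\chi\,d|\varphi|$ with $\chi(p)=\pm1$, and define the states

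$$\sigma_\pm=\int\mathcal N_p\big(\Psi^{\pm\chi(p)}\big)\,d|\varphi|(p).$$

Their difference is

$$\sigma_+-\sigma_-=\int\big(J\otimes K(p)^{\otimes m}+\text{h.c.}\big)\,d\varphi(p).$$

Since $\langle\bar0|K(p)|\bar+\rangle=1-p$, their fidelities differ by $\Delta$.

For an allowed POVM $\{E_y\}$, the total variation distance between the outcome distributions equals $\mathrm{Re}\int f\,d\varphi$, where

$$f(p)=\sum_y\gamma_y\,\mathrm{Tr}\big[E_y\,(J\otimes K(p)^{\otimes m})\big]$$

for suitable fixed signs $\gamma_y$. The polynomial $f$ is bounded by $\Gamma$ on the disc $|p|\le p_0$. By Cauchy's estimate, its $i$th coefficient has modulus at most $\Gamma p_0^{-i}$. Terms of degree less than $k$ integrate to zero, so the distance is at most $\Gamma2^{1-k}\le1/(2R)$. Equation (B1) now forces $\Delta\le2\varepsilon$.

Next we bound $\Delta$ from below. Let $P$ be a best approximating polynomial, written in the variable $u=2p/p_0\in[0,1]$. Note that $(1-p)^m\le e^{-\mu u}$. Fix $v\in(0,1]$, so that $\tanh^2v\ge v^2/2$. Then $|P|\le\Delta+e^{-\mu v^2/2}$ on $[\tanh^2v,1]$, while $P(0)\ge1-\Delta$.

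Among polynomials of degree at most $k$ that are bounded by $1$ on an interval, the rescaled Chebyshev polynomial is the largest at each real point outside it. At $u=0$ its modulus is $T_k(\cosh2v)=\cosh2kv$. Therefore $1-\Delta\le(\Delta+e^{-\mu v^2/2})\cosh2kv$. Writing $\kappa=k/\sqrt\mu$ and $\tau=v\sqrt\mu$, we obtain

$$\Delta\ge\frac{1-e^{2\kappa\tau-\tau^2/2}}{2\cosh^2\kappa\tau}\qquad\text{for }0<\tau\le\sqrt\mu . \tag{B2}$$

For (i), suppose $\kappa\le1$. Then $\mu\ge1$, and $\tau=\kappa^{-1/2}\le\mu^{1/4}$ is allowed. With this choice, the right side of Eq. (B2) depends only on $\kappa$ and tends to $1/2$ as $\kappa\to0$. Since $\Delta\le2\varepsilon<1/2$, $\kappa$ is bounded below in terms of $\varepsilon$.

For (ii), suppose $k\le\mu/8$. Since $k\ge2$, we have $\mu\ge16$, and so $\tau=4\kappa+2$ is allowed. Equation (B2) gives

$$2\varepsilon\ge\tfrac12(1-e^{-2})\,e^{-8\kappa^2-4\kappa}\ge\tfrac1{18}e^{-10\kappa^2}.$$

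Hence $10\kappa^2\ge\ln(1/36\varepsilon)\ge\frac12\ln(1/\varepsilon)$. ∎

The hypothesis of Lemma B.1 comes from the following statement about one block, which is proved in Appendix C.

**Lemma B.2.** *Let $p$ be complex.*

*(a) If $\ell=2$, $M$ is a product of single-qubit bases, and $|p|\le10^{-3}$, then $\|K(p)\|_M\le1$.*

*(b) There is a state $\varrho$ of the block such that $|\mathrm{Tr}(EK(p))|\le\mathrm{Tr}(E\varrho)$ for every product $E$ of rank-one Pauli eigenprojectors and all $|p|\le1/5$.*

*(c) If $M$ is a product of single-qubit POVMs and $|p|\le10^{-5}/\ell$, then $\|K(p)\|_M\le1+2^{-\ell}$.*

**Proof of Theorem II.3.** The quantity $\|\cdot\|_M$ is multiplicative for product operators under product measurements. It is at most the trace norm, and it cannot decrease when $M$ is refined.

*(a)* The two-qubit gates touch at most $2g$ blocks. Every other block is measured in a product basis and contributes a factor of at most $1$, by Lemma B.2(a). For the touched blocks and $J$ we use the trace norm, with $\|K(p)\|_1\le1+2|p|$ and $\|J\|_1=1$.

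So Lemma B.1 applies with any $p_0\le10^{-3}$ and $\Gamma=e^{4gp_0}$. For $n\ge8$ we have $m\ge n/8$, and hence

$$k\le\log_2(8R)+6gp_0,\qquad \mu\ge np_0/16. \tag{B3}$$

Put $Q=\min\{\sqrt n,n/g\}$ and $p_0=\beta^2Q^2/n$, where $\beta=\min\{1/32,\kappa_\varepsilon/48\}$. Then $p_0\le10^{-3}$ and $gp_0\le\beta^2Q$. Lemma B.1(i) gives

$$\log_2(8R)\ge\kappa_\varepsilon\beta Q/4-6\beta^2Q\ge\kappa_\varepsilon\beta Q/8 .$$

*(b)* After refinement, every element $E_y$ of a measurement in $\mathcal P$ is a nonnegative multiple of a product of rank-one Pauli eigenprojectors. For a unit vector $a$ of the first qubit, $|\langle a|0\rangle\langle1|a\rangle|\le1/2$.

Lemma B.2(b) therefore bounds $|\mathrm{Tr}[E_y(J\otimes K(p)^{\otimes m})]|$ by the probability of $y$ in the padded state $(I/2)\otimes\varrho^{\otimes m}$. These probabilities sum to $1$. Apply Lemma B.1(i) with $\Gamma=1$ and $p_0=1/5$.

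*(c)* Since $2^\ell\ge n\ge m$, Lemma B.2(c) allows $\Gamma=e$ and $p_0=10^{-5}/\ell$. Then $\mu=\Omega(n/\ell^2)$, and Lemma B.1(i) gives the claim. ∎

**Proof of Theorem II.1.** Put $L=\ln(1/\varepsilon)$ and $Q=\min\{\sqrt{nL},nL/g\}$. In the stated range, $Q\ge L$.

*Upper bound.* A phase state has $\xi=1$. Distinct stabilizer states have overlap of modulus at most $1/\sqrt2$, so a normalized superposition of two has $\xi\le2/(1-1/\sqrt2)<7$. Thus $\Lambda=\Theta(L)$. Use Theorem II.2(b) if $g\ge4\sqrt{n\Lambda}$, and Theorem II.2(a) otherwise. Either gives $\ln R=O(Q)$.

*Lower bound.* Take the target $\Psi_2$. It is a superposition of two stabilizer states. It is also a phase state up to single-qubit gates, which leave $\mathcal C_g$ invariant.

Let $\beta=1/216$, and first suppose $Q\ge8L/\beta$. Put $p_0=\beta^2Q^2/(nL)\le10^{-3}$, so that $gp_0\le\beta^2Q$. Lemma B.1(ii) and Eq. (B3) give

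$$\log_2(8R)\ge\min\Big\{\frac{\beta^2Q^2}{128L},\ \frac{\beta Q}{18}\Big\}-6\beta^2Q=\frac{\beta Q}{36}.$$

Now suppose $Q<8L/\beta$. Apply Eq. (B1) to $\rho$ and $(1-3\varepsilon)\rho+3\varepsilon\rho'$, where $\rho'$ is a state orthogonal to $\rho$. This gives $R>1/(6\varepsilon)$, so $\ln(6R)>L>\beta Q/8$.

Since $Q\ge\ln(1/\varepsilon_0)$, a small enough $\varepsilon_0$ absorbs the factors $8$ and $6$. It also ensures $n\ge8$. ∎

## Appendix C: Product measurements on one block

We may refine all single-qubit POVMs to rank one. A rank-one qubit POVM has elements $\Pr(v)\,(I+xX+yY+zZ)$, where $v=(x,y,z)$ is a random unit vector with mean zero. We write $w=x+iy$.

If $V$ is an encoding isometry and $\{E\}$ has rank one, the nonzero operators $V^\dagger EV$ form a rank-one POVM on the logical qubit. We call it the *induced* POVM.

### 1. Repetition codes

Let $V_\ell|b\rangle=|b^\ell\rangle$. Write $\mathbb E_0$ for the expectation over the independent vectors $(z_i,w_i)$ of the physical POVMs. Write $\mathbb E$ for the expectation over the vector of the induced POVM.

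**Lemma C.1.** *For a product POVM and the code $V_2$,*

$$\max_i\mathbb E_0z_i^2\le\mathbb Ez^2,\qquad |\mathbb Ew^2-\mathbb E_0w_1^2\,\mathbb E_0w_2^2|\le\mathbb Ez^2. \tag{C1}$$

*For a product POVM and any code $V_\ell$ with $\ell\ge2$,*

$$|\mathbb E\,zw|\le\mathbb Ez^2, \tag{C2}$$

$$(\mathbb E\,xz)^2\le\tfrac34\,\mathbb Ex^2\,\mathbb Ez^2,\qquad(\mathbb E\,yz)^2\le\tfrac34\,\mathbb Ey^2\,\mathbb Ez^2, \tag{C3}$$

$$|\mathbb E\,zw|\le2^{-\ell}+16\ell\,(1-\mathbb Ez^2). \tag{C4}$$

*Proof.* First take $\ell=2$. Multiplying matrix entries shows that the induced law is the product law reweighted by $1+z_1z_2$, with

$$z=\frac{z_1+z_2}{1+z_1z_2},\qquad w=\frac{w_1w_2}{1+z_1z_2}.$$

Outcomes with $z_1z_2=-1$ have zero weight, and we set $z=w=0$ on them.

Assume without loss of generality that $\nu=\mathbb E_0z_1^2\ge\mathbb E_0z_2^2$. Independence and the zero means give $\mathbb Ez_1^2=\mathbb E\,z_1z=\nu$ and $\mathbb E\,z_1w=0$. Therefore

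$$\mathbb E(z-z_1)^2=\mathbb Ez^2-\nu ,$$

which proves the first part of Eq. (C1).

Next, $w-w_1w_2=-z_1z_2w$ and $z-z_1-z_2=-z_1z_2z$. It follows that

$$\mathbb Ew^2-\mathbb E_0w_1^2w_2^2=-\mathbb E_0[z_1z_2w_1w_2w],\qquad \mathbb E\,zw=-\mathbb E_0[z_1z_2w_1w_2z].$$

Both have modulus at most $\mathbb E_0|z_1z_2|\le\nu$. This completes Eqs. (C1) and (C2).

We also have $(z_1+z_2)^2\le2(z_1^2+z_2^2)(1+z_1z_2)$. This is clear if $z_1z_2\ge0$, and otherwise it follows from $2z_1z_2\le z_1z_2(z_1^2+z_2^2)$. Hence $\mathbb Ez^2\le4\nu$, and so $\mathbb E(z-z_1)^2\le\frac34\mathbb Ez^2$. Since $\mathbb E\,xz=\mathbb E\,x(z-z_1)$, and likewise for $y$, the Cauchy–Schwarz inequality gives Eq. (C3).

Equations (C2) and (C3) extend to all $\ell\ge2$, because $V_\ell=(V_{\ell-1}\otimes I)V_2$.

It remains to prove Eq. (C4). For $V_\ell$, the induced element has diagonal entries proportional to $\prod_i(1\pm z_i)$ and lower off-diagonal entry proportional to $\prod_iw_i$. Outcomes with some $w_i=0$ contribute to neither $\mathbb E\,zw$ nor $1-\mathbb Ez^2=\mathbb E|w|^2$. On the other outcomes, put $z_i=\tanh\alpha_i$ and $\alpha=\sum_i\alpha_i$. Then $|w_i|=\mathrm{sech}\,\alpha_i$ and $z=\tanh\alpha$, so

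$$\mathbb E\,zw=\mathbb E_0\Big[\tanh\alpha\prod_iw_i\Big],\qquad1-\mathbb Ez^2=\mathbb E_0\Big[\mathrm{sech}\,\alpha\prod_i|w_i|\Big].$$

We split $w_i=f_i+r_i$ into two mean-zero functions of the $i$th outcome. We require that $|f_i|\le|w_i|$, that $\mathbb E_0|f_i|\le1/2$, and that $r_i$ vanish outside the event $N_i=\{|w_i|\ge1/8\}$. If $\mathbb E_0|w_i|\le1/2$, take $f_i=w_i$. Otherwise, take $f_i=w_i$ off $N_i$, and

$$f_i=-|w_i|\,\frac{\mathbb E_0[w_i;N_i^c]}{\mathbb E_0[|w_i|;N_i]}\quad\text{on }N_i .$$

The numerator has modulus at most $1/8$ and the denominator is at least $3/8$, so the requirements hold. In both cases $|r_i|\le2|w_i|$.

Now expand

$$\prod_iw_i=\prod_if_i+\sum_if_1\cdots f_{i-1}\,r_i\,w_{i+1}\cdots w_\ell .$$

The first term contributes at most $2^{-\ell}$ to $|\mathbb E\,zw|$. In the $i$th term of the sum, $r_i$ has mean zero, so we may replace $\tanh\alpha$ by

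$$\tanh\alpha-\tanh(\alpha-\alpha_i)=\frac{\sinh\alpha_i}{\cosh\alpha\,\cosh(\alpha-\alpha_i)}.$$

On $N_i$, this has modulus at most $8\,\mathrm{sech}\,\alpha$. The term therefore contributes at most $16(1-\mathbb Ez^2)$. ∎

### 2. Proof of Lemma B.2

The block is encoded by $(V_\ell\mathsf H\otimes V_\ell\mathsf H)V_2$, where $\mathsf H$ is the Hadamard gate. Each half of the block induces a qubit POVM, and the outer code $V_2$ combines the two.

Let $(x,y,z)$ be the vector of the final induced POVM, and put

$$h=\frac{x+z}{\sqrt2},\qquad h'=\frac{x-z}{\sqrt2},\qquad D=\mathbb E(x^2+z^2).$$

Equation (C3) for the outer code gives

$$\mathbb Eh'^2=\frac D2-\mathbb E\,xz\ge\Big(\frac12-\frac{\sqrt3}4\Big)D\ge\frac D{15}. \tag{C5}$$

This excludes the basis that defeated the toy problem, which has $h'=0$ and $D=1$.

Write $\lambda=1-2p=\lambda_1+i\lambda_2$, and assume $|p|\le1/40$. By Eq. (5), $\sqrt2\,\|K(p)\|_M=\mathbb E|1+iy+\sqrt2\lambda h|$. Using $y^2=1-h^2-h'^2$, we find

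$$|1+iy+\sqrt2\lambda h|^2=a^2+(\lambda_1^2+2\lambda_2^2-1)h^2-h'^2+2\sqrt2\,\lambda_2yh,$$

where $a=\sqrt2+\lambda_1h$ lies in $[1/3,5/2]$ and has mean $\sqrt2$.

Apply $\sqrt{a^2+b}\le a+b/2a$ and take expectations. The three correction terms are bounded as follows.

- The $h^2$ term is at most $6.3|p|D$, because $|\lambda_1^2+2\lambda_2^2-1|\le4.2|p|$.
- The $h'^2$ term is at most $-D/75$, by Eq. (C5).
- The last term is $\sqrt2\lambda_2\mathbb E[yh/a]=\lambda_2\mathbb E\,yh-\lambda_1\lambda_2\mathbb E[yh^2/a]$. This is at most $2|p|\,|\mathbb E\,yh|+6.3|p|D$.

Altogether,

$$\sqrt2\,\big(\|K(p)\|_M-1\big)\le\Big(13|p|-\frac1{75}\Big)D+2|p|\,|\mathbb E\,yh|. \tag{C6}$$

*Part (a).* On one qubit, the map $E\mapsto Y\overline EY$ sends a rank-one projector to its orthogonal complement. So $E\mapsto Y^{\otimes4}\overline EY^{\otimes4}$ permutes the projectors of any product basis.

The code vectors are real, and $Y^{\otimes4}$ fixes both of them. The induced POVM is therefore invariant under complex conjugation, which sends $y$ to $-y$. Hence $\mathbb E\,yh=0$, and Eq. (C6) proves (a).

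*Part (b).* The block is a stabilizer code, with logical operators $\bar X=Z_1Z_{\ell+1}$ and $\bar Z=X_1\cdots X_\ell$. Projecting a stabilizer state onto the code gives either zero or a multiple of a logical stabilizer state. So $E$ induces a nonnegative multiple of $I\pm X$, $I\pm Y$ or $I\pm Z$.

Let $\varrho$ be the encoding of $\frac12(I+(X+Z)/\sqrt2)$. For $I\pm Y$, both sides of the claimed inequality equal $1$. For the other four operators, the inequality reads $|1\pm\lambda|\le\sqrt2\pm1$. This holds when $|p|\le1/5$.

*Part (c).* General POVMs lack the symmetry used in (a), so we bound $\mathbb E\,yh$ directly.

Consider one half of the block. Let $Q_{xx},Q_{yy},Q_{zz},Q_{yz}$ be second moments of the vector that it induces through $V_\ell$. After the Hadamard gate, its input $(z_1,w_1)$ to the outer code satisfies

$$\mathbb E_0z_1^2=Q_{xx},\qquad\mathbb E_0w_1^2=Q_{zz}-Q_{yy}-2iQ_{yz}.$$

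For the final POVM, $\mathrm{Re}\,\mathbb Ew^2=\mathbb E(2x^2+z^2)-1\le2D-1$. Equation (C1) for the outer code then gives $Q_{xx}\le D$ and $|\mathbb E_0w_1^2|\ge1-3D$. Equation (C3) for the inner code gives

$$|\mathbb E_0w_1^2|^2=(Q_{yy}+Q_{zz})^2-4(Q_{yy}Q_{zz}-Q_{yz}^2)\le1-Q_{yy}Q_{zz}.$$

Hence $Q_{yy}Q_{zz}\le2(1-|\mathbb E_0w_1^2|)\le6D$, and

$$Q_{zz}(1-Q_{zz})=Q_{zz}(Q_{xx}+Q_{yy})\le7D .$$

So either $Q_{zz}\le14D$ or $1-Q_{zz}\le14D$. Using Eq. (C2) in the first case and Eq. (C4) in the second, we get

$$|Q_{yz}|\le2^{-\ell}+224\ell D .$$

The same bound holds for the other half. Equations (C1) and (C2) for the outer code now yield

$$|\mathbb E\,xy|=\tfrac12|\mathrm{Im}\,\mathbb Ew^2|\le\tfrac12D+2\,(2^{-\ell}+224\ell D),\qquad|\mathbb E\,yz|\le D .$$

Thus $|\mathbb E\,yh|\le2^{1-\ell}+320\ell D$. For $|p|\le10^{-5}/\ell$, the total coefficient of $D$ in Eq. (C6) is negative, and the remaining term is less than $2^{-\ell}$. ∎

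## Appendix D: Separable measurements

**Lemma D.1.** *Let $s,t$ be independent, uniformly random $n$-qubit stabilizer states. For any operator $A$, with Hilbert–Schmidt norm $\|A\|_2$, and any integer $k\ge2$,*

$$\Pr\big(|\langle t|A|s\rangle|>4^k2^{-n}\|A\|_2\big)\le4^{-k^2}.$$

*Proof.* Generate $s$ one stabilizer at a time. When $i$ logical qubits remain, add a uniformly random signed nonidentity logical Pauli operator. The resulting law is Clifford invariant, and hence uniform.

Fix a unit vector $v$, and project it successively onto the $+1$ eigenspaces. Then $2^n|\langle s|v\rangle|^2=\prod_{i=1}^n(1+\chi_i)$, where $\chi_i$ is the expectation of the new Pauli operator in the current normalized vector. If that vector has vanished, set $\chi_i=0$.

Given the earlier choices, $\chi_i$ is symmetric and bounded by $1$. Its second moment is at most $(2^i-1)/(4^i-1)\le2^{-i}$. So the conditional mean of $(1+\chi_i)^k$ is at most $1+2^{k-1-i}$, and

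$$\mathbb E\big(2^n|\langle s|v\rangle|^2\big)^k\le\prod_{i\ge1}(1+2^{k-1-i})\le e\,2^{k(k-1)/2}\le2^{k^2}.$$

Applying this to $t$, with $v$ proportional to $A|s\rangle$, gives $\mathbb E_t|\langle t|A|s\rangle|^{2k}\le(2^{k-n}\|As\|^2)^k$. The singular value decomposition of $A$ and Minkowski's inequality give $\mathbb E_s\|As\|^{2k}\le(2^{k-n}\|A\|_2^2)^k$. Markov's inequality finishes the proof. ∎

**Proof of Theorem II.4.** On one qubit, consider the map

$$A\mapsto\mathrm{Tr}(A)I-A=\tfrac12(XAX+YAY+ZAZ-A).$$

Let $\mathcal T_j$ be the average, over all sets of $j$ qubits, of this map applied to each qubit in the set.

Then $\mathcal T_j(A)=\sum_P\gamma_PPAP$, where $P$ runs over Pauli operators of weight at most $j$. The sign of $\gamma_P$ is $(-1)^{j-\mathrm{wt}(P)}$, so no cancellation occurs and $\sum_P|\gamma_P|=2^j$. Also $\gamma_I=(-1/2)^j$.

The one-qubit map sends each pure state to the orthogonal one. So for a pure product projector $a$, the operator $\mathcal T_j(a)$ is the average of $\binom nj$ mutually orthogonal rank-one projectors. Thus $\|\mathcal T_j(a)\|_2=\binom nj^{-1/2}$.

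*Choice of $s$ and $t$.* Take a set of $O(n^2)$ pure qubit states that approximates every pure qubit state to within $1/(2n)$ in trace norm. Apply Lemma D.1 to $\mathcal T_j(a)$, for every $j$ and every product $a$ of states from this set. There are $e^{O(n\ln n)}$ cases. For a suitable $k=O(\sqrt{n\ln n})$, all the bounds hold simultaneously with probability tending to one.

Let $M_j$ be the maximum of $|\langle t|\mathcal T_j(a)|s\rangle|$ over all pure product projectors. This matrix element is linear in each factor of $a$. The difference of two pure qubit states at trace-norm distance $\eta$ is $\eta/2$ times a difference of two pure states. So replacing one factor by its approximation changes the matrix element by at most $M_j/(2n)$. Replacing all $n$ factors gives

$$M_j\le2\cdot4^k\,2^{-n}\binom nj^{-1/2}. \tag{D1}$$

A fixed nonidentity Pauli operator has nonzero expectation in $s$ with probability $1/(2^n+1)$. So the probability that some such operator of weight at most $n/2$ has nonzero expectation in both $s$ and $t$ is at most $4^{-n}\sum_{i\le n/2}3^i\binom ni$. This tends to zero. We fix $s,t$ for which no such operator exists and Eq. (D1) holds for all $j$.

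*The two states.* Let $\psi^\pm$ be the projectors onto $(|0\rangle|s\rangle\pm|1\rangle|t\rangle)/\sqrt2$. Put

$$\sigma_\pm=2^{-j}\sum_P|\gamma_P|\;P\,\psi^{\pm\mathrm{sgn}\gamma_P}P,$$

where $P$ acts on the last $n$ qubits. These are states, and

$$\sigma_+-\sigma_-=2^{-j}\big(|0\rangle\langle1|\otimes\mathcal T_j(|s\rangle\langle t|)+\text{h.c.}\big).$$

Their fidelities with $\rho$ differ by $2^{-j}\big|\sum_P\gamma_P\langle s|P|s\rangle\langle t|P|t\rangle\big|$. Only $P=I$ contributes, so the difference is $4^{-j}$.

A POVM in $\mathcal S$ can be refined into nonnegative multiples of pure product projectors, with weights summing to $2^{n+1}$. On the first qubit, $|\langle a_0|0\rangle\langle1|a_0\rangle|\le1/2$. On the others, $\mathrm{Tr}[a\,\mathcal T_j(|s\rangle\langle t|)]=\langle t|\mathcal T_j(a)|s\rangle$. The total variation distance between the two outcome distributions is therefore at most

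$$\eta_j=2^{-j}\,2^nM_j\le e^{O(\sqrt{n\ln n})}\,2^{-j}\binom nj^{-1/2}.$$

Equation (B1) now gives part (a).

For part (b), the POVM $\{\Theta,I-\Theta\}$ gives distance $|\omega_1-\omega_2|4^{-j}$, so $|\omega_1-\omega_2|\le4^j\eta_j$. Take $j=\lfloor n/5\rfloor$. Then $4^{-j}\binom nj=(5/4)^{n-o(n)}$ by Stirling's formula, and the claim follows. ∎
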